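\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Correlation Devices for Games in Endogenous Networks:\\ Lower Bounds and a Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Badev (2017) shows that the stationary distribution of his $n$-player game of friendships and behaviors need not be a quantal response equilibrium, because it correlates the players' choices. I ask how many bits of public signal independent players need to reproduce this distribution in total variation. Let $m$, $\phi$ and $q$ be the coefficients on reciprocity, local peer effects and cyclic triangles, and let $\lambda=|m|+|\phi|+|q|\sqrt n$. (a.) If $q=O(1/n)$, then $O(\lambda n^2+n\log^2n)$ bits give error $1/n$, whatever the other parameters are. (b.) If baseline link payoffs are bounded, $\phi=O(1/n)$, and the link interactions satisfy a Dobrushin condition, then any fixed error below one requires $\Omega(\lambda n^2)-O(n)$ bits. (c.) For identical players with $m=\phi=0$ and $q=\theta/n$, $0<|\theta|<2$, the answer is therefore $\Theta(n^{3/2})$. In this case it rises to $\Theta(n^2)$ if no error is allowed, or if all links must be independent given the signal.

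\medskip
\noindent\textbf{JEL Codes:} D85, C72, C73\\
\textit{Keywords:} Social Networks, Quantal Response, Public Signals, Exponential Random Graphs.

\section{Introduction}

Friendship choices can be correlated because individuals respond to one another, or because they respond separately to circumstances that the analyst does not see. With unlimited unobservables the second explanation can imitate the first, since the unobservable may be the network itself. This paper asks how much unobserved information the imitation takes.

The question comes from Badev (2017). His players revise their behaviors and friendships in meetings of size $k$, and the process has a stationary distribution $\pi$ that is the same for all $k$. His Proposition 3 compares $\pi$ with a quantal response equilibrium (QRE). Each player's conditional choice has the properties of a quantal response, yet in general no QRE induces $\pi$. The proof is a two-player example in which reciprocity prevents $\pi$ from factoring. Badev concludes that the outcome resembles a correlated equilibrium.

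I study how far this impossibility can be strengthened. Let a public signal take $K$ values, and let the players randomize independently after seeing it. Badev's example says that $K=1$ cannot give $\pi$ exactly, while $K=2^{n^2}$ always can. To see what lies in between, take identical players whose links interact only through the payoff $q=\theta/n$ from a cyclic triangle, with $0<|\theta|<2$. The results then read as follows.

\begin{center}
\begin{tabular}{llc}
\hline\hline
Independent given the signal & Total variation error & Order of the least $\log K$\\ \hline
Players & any fixed $\varepsilon\in(0,1)$, or $1/n$ & $n^{3/2}$\\
Players & $0$ & $n^2$\\
Individual links & any fixed $\varepsilon\in(0,1)$ & $n^2$\\ \hline
\end{tabular}
\end{center}

The first row is the main result. Its lower bound extends to bounded heterogeneous link payoffs with weak interactions. Its upper bound holds for every fixed $\theta$ and arbitrary baseline payoffs, so it also covers games with many equilibria. Both bounds extend to reciprocity, which costs order $|m|n^2$.

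The lower bound has a short explanation. Under $\pi$ the centered adjacency matrix $X$ has operator norm $O(\sqrt n)$, while $|\tr X^3|$ is at least of order $n^2$. The three links of a cyclic triangle belong to three different players. Independent players can therefore produce this trace only through the conditional mean $M$ of $X$. Since $|\tr M^3|\le\|M\|\,\|M\|_F^2$, they need $\|M\|_F^2$ of order $n^{3/2}$, and shifting the mean that far takes as many bits.

The less expected fact is that $n^{3/2}$ bits suffice. The construction approximates the triangle weight by a product of $O(\sqrt n)$ factors $|\det(I-\zeta X)|^{-2}$. Each factor is a Gaussian integral whose integrand splits over the rows of $X$, that is, over the players. The integration variables become the public signal.

\subsection*{Related literature}

The model is that of Badev (2017), which builds on Mele (2017). Badev (2021) develops a version with consensual links. QRE is due to McKelvey and Palfrey (1995). The size of the signal is a many-player, one-shot version of the common information of Wyner (1975).

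The closest mathematical results approximate exponential random graphs by mixtures of graphs with independent links. Chatterjee and Diaconis (2013) use the cut metric. Eldan (2018) and Eldan and Gross (2018) construct mixtures that carry $o(n^2)$ information and can be coupled with the graph so that $o(n^2)$ links differ. Austin (2019) treats general product spaces, with errors measured by transport distance or by relative entropy per coordinate. These guarantees allow the mixture to be asymptotically singular to the model. Reinert and Ross (2019) and Winstein (2026) study the transport distance to a single Erd\H{o}s--R\'enyi law. The order $n^{3/2}$ appears there too, for a different quantity. Exact decompositions into products are classical for quadratic potentials (Hubbard, 1959; see also Eldan, Koehler and Zeitouni, 2022). I know of no earlier result that gives the order of the logarithm of the mixture size, in total variation, for a triangle interaction.

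Several tools are borrowed. Factoring a polynomial in a matrix and attaching a Gaussian field to each root is the multiboson method of lattice field theory (L\"uscher, 1994; Bori\c{c}i and de Forcrand, 1995). Lemma \ref{lem:finite} is a form of Wyner's covering argument. Lemma \ref{lem:boxes} uses the concentration method of Chatterjee (2007) and column sampling as in Frieze, Kannan and Vempala (2004).

Section 2 sets up the model, section 3 states and discusses the results, and section 4 concludes. The appendix contains the proofs.

\section{A Model of Friendships and Public Signals}

\subsection{Players and preferences}

Each player $i\in\{1,\dots,n\}$ chooses an action $a_i\in\{0,1\}$ and directed links $g_{ij}\in\{0,1\}$, $j\ne i$. A state is $S=(a,g)$, where $g$ is an $n\times n$ matrix with zero diagonal whose row $i$ belongs to player $i$. Payoffs are those of equation (1) in Badev (2017):
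\begin{equation}\label{eq:payoff}
u_i=a_iv_i+h\,a_i\sum_{j\ne i}a_j+\sum_j w_{ij}g_{ij}+\sum_j(m+\phi a_ia_j)g_{ij}g_{ji}+q\sum_{j,k}g_{ij}g_{jk}g_{ki}.
\end{equation}
The baseline payoffs $v_i$ and $w_{ij}$ absorb the players' observed attributes. The game has the potential
\[
\mathcal P(S)=\sum_ia_iv_i+h\sum_{i<j}a_ia_j+\sum_{i\ne j}w_{ij}g_{ij}+\sum_{i<j}(m+\phi a_ia_j)g_{ij}g_{ji}+\frac q3\tr g^3 .
\]
With Gumbel shocks normalized to scale one, Badev's Theorem 1 gives the stationary distribution
\[
\pi(S)\propto\exp\mathcal P(S).
\]
I use only this formula. The strength of the link interactions is measured by
\[
\lambda=|m|+|\phi|+|q|\sqrt n .
\]

\subsection{Correlation devices}

\begin{definition}
A \textbf{profile} is a distribution on states under which the $n$ strategies $(a_i,\{g_{ij}\}_{j\ne i})$ are independent. A \textbf{device of size $K$} is a mixture of at most $K$ profiles. Let $K_\varepsilon$ be the least size of a device within total variation distance $\varepsilon$ of $\pi$. Define $K^{\mathrm{link}}_\varepsilon$ in the same way, using only profiles under which all actions and all individual links are independent.
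\end{definition}

Point masses are profiles, so $K_\varepsilon\le K_\varepsilon^{\mathrm{link}}\le2^{n^2}$. Every QRE and every mixed Nash equilibrium is a profile. The definition imposes no incentive constraints, so a lower bound on $K_\varepsilon$ applies to all lotteries over such equilibria, even those of other games.

\section{The Size of a Correlation Device}

\subsection{A lower bound}

The lower bound needs links that are not nearly deterministic. I also assume that their interactions are weak.

\begin{assumption}\label{asm}
For a constant $B\ge1$: $|w_{ij}|\le B$ for all $i\neq j$, $|\phi|\le B/n$, and $|m|+2n|q|\le4-1/B$.
\end{assumption}

For large $n$ this gives Dobrushin's condition for the links conditional on the actions. The signs are unrestricted, and so are $v_i$ and $h$.

\begin{theorem}\label{thm:lower}
\textup{\textsc{[Lower bound]}} For every $B\ge1$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that, under assumption \ref{asm},
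\[
\log K_\varepsilon\ge c\lambda n^2-Cn .
\]
\end{theorem}

The error $\varepsilon$ may be arbitrarily close to one. Hence, under assumption \ref{asm} with $\lambda n\to\infty$, every device with $\log K=o(\lambda n^2)$ has distance from $\pi$ tending to one. A single observed network then distinguishes that device from the game.

\subsection{A construction}

\begin{theorem}\label{thm:upper}
\textup{\textsc{[Construction]}} For every $B\ge1$ there is $C$ such that, for all $n\ge2$, all $|q|\le B/n$ and all real $v_i,w_{ij},h,\phi,m$,
\[
\log K_{1/n}\le C\,(\lambda n^2+n\log^2n).
\]
\end{theorem}

Assumption \ref{asm} is not needed here, and $C$ does not depend on the baseline payoffs. The two theorems together give the following.

\begin{corollary}\label{cor}
Fix $B$ and $\varepsilon\in(0,1)$. If assumption \ref{asm} holds and $\lambda\ge(\log^2n)/n$, then as $n\to\infty$ both $\log K_\varepsilon$ and $\log K_{1/n}$ are
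\[
\Theta\big(|m|\,n^2+|q|\,n^{5/2}\big).
\]
In particular, with bounded $w_{ij}$, $m=\phi=0$ and $q=\theta/n$ for a fixed $0<|\theta|<2$, both are $\Theta(n^{3/2})$.
\end{corollary}

\subsection{Discussion}

\subsubsection{Unobserved heterogeneity}

Take $m=\phi=0$ and $q=\theta/n$. Part of the signal in theorem \ref{thm:upper} gives each player $i$ a type $(\tau_{li})_l$ with $O(\sqrt n)$ complex coordinates. Given the signal, she makes a logit choice from a menu of friendship lists, with a payoff that involves nobody else's choice. The term of this payoff that imitates the triangles is
\[
-\sum_l\Big|\tau_{li}-\zeta_l\sum_j(g_{ij}-P_{ij})\tau_{lj}\Big|^2,
\]
where the $\zeta_l$ are constants and $P$ is a reference network named by the signal. She wants an aggregate of her friends' types to match her own type.

This model has no strategic interaction. After discretization its unobservables amount to $O(\sqrt n)$ bits per player, and they may be correlated across players. No test based on $o(n)$ independent networks can asymptotically tell it from the game. I do not claim that its profiles are equilibria of \eqref{eq:payoff}, or that the signal can be sampled efficiently.

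\subsubsection{Exact devices and independent links}

The construction tolerates a small error, and it lets each player correlate her own links. Neither feature can be dropped.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] If $q\ne0$, then $K_0\ge2^{\lfloor n/3\rfloor^2}$.
\item[(ii)] Fix $w\in\mathbb R$, $0<|\theta|<2$ and $\varepsilon\in(0,1)$. If $w_{ij}=w$, $m=\phi=0$ and $q=\theta/n$, then $\log K^{\mathrm{link}}_\varepsilon=\Theta(n^2)$.
\end{enumerate}
\end{proposition}

When $\phi=0$, a player's payoff is additive in her own action and links, so these are independent in any logit QRE. Part (ii) therefore applies to lotteries over logit QRE of such games. It also applies to models in which links are independent given discrete latent types. Conditional independence of this kind is common in network econometrics (e.g., Graham, 2017). The obstruction is that triangles make the difference or the sum of a player's in-degree and out-degree \emph{less} variable than it would be with independent links.

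\section{Concluding remarks}

For dense networks with weak interactions, corollary \ref{cor} gives the order of the public signal needed to reproduce Badev's stationary distribution. Reciprocity of constant strength takes order $n$ bits per player, as much as announcing the network. Cyclic triangles with $q$ of order $1/n$ take order $\sqrt n$. I have not proved the lower bound for strong interactions or for sparse networks. The results also rely on the cyclic orientation in \eqref{eq:payoff}. Badev's empirical specification counts triangles of every orientation, and I leave its signal size open.

\appendix
\section{Proofs}

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For vectors, $|\cdot|$ is the Euclidean norm. For a link $e$, $\partial_eF$ is the change in $F$ when $g_e$ goes from $0$ to $1$. Let $\sigma(x)=1/(1+e^{-x})$ and $m_{ij}=m+\phi a_ia_j$. Given the actions and the other links, $g_{ij}=1$ has probability
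\[
p_{ij}(g)=\sigma(\eta_{ij}),\qquad \eta_{ij}=w_{ij}+m_{ij}g_{ji}+q(g^2)_{ji}.
\]
Put $p_{ii}=0$. Conditioning on the other links shows that, for any $F$,
\begin{equation}\label{eq:stein}
\E[(g_e-p_e)F]=\E[p_e(1-p_e)\,\partial_eF].
\end{equation}
Since $\sigma$ is $1/4$-Lipschitz, $|\partial_{e'}p_e|\le\Gamma_{ee'}$ for a symmetric matrix $\Gamma$ with row sums at most $(|m|+|\phi|+2n|q|)/4$. I also use the standard net bound: there is a set of at most $9^n$ unit vectors such that every real $n\times n$ matrix $N$ satisfies $\|N\|\le2\max x^\top Ny$, with $x,y$ in that set.

\subsection{The construction}

In this subsection constants depend only on $B$. We may assume that $n$ is large, since $K_\varepsilon\le2^{n^2}$. The first lemma replaces a continuous signal by a finite one.

\begin{lemma}\label{lem:finite}
Let $\mu$ be a distribution on a finite set. Let $\gamma$ and $f_g$, for $g$ in the support of $\mu$, be positive probability densities on a Euclidean space with $\int f_g^2/\gamma\le\Lambda$. Put $\bar f=\sum_g\mu(g)f_g$, and let $\mu_z(g)=\mu(g)f_g(z)/\bar f(z)$ be the posterior. Suppose that distributions $\nu_z$ satisfy $\int\bar f(z)\,\TV(\mu_z,\nu_z)\,dz\le\epsilon$. Then for each $K$, some mixture of $K$ of the $\nu_z$ is within $2\epsilon+\sqrt{\Lambda/K}$ of $\mu$.
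\end{lemma}

\begin{proof}
Draw $z_1,\dots,z_K$ independently from $\gamma$ and put $\omega_k=\bar f(z_k)/(K\gamma(z_k))$. Then
\[
\E\Big\|\sum_k\omega_k\mu_{z_k}-\mu\Big\|_1=\sum_g\mu(g)\,\E\Big|\frac1K\sum_k\frac{f_g(z_k)}{\gamma(z_k)}-1\Big|\le\sqrt{\Lambda/K},
\]
and $\E\sum_k\omega_k\|\mu_{z_k}-\nu_{z_k}\|_1\le2\epsilon$. So some draw has $\|\sum_k\omega_k\nu_{z_k}-\mu\|_1\le2\epsilon+\sqrt{\Lambda/K}$. Normalizing the weights at most doubles this distance, and total variation is half the $\ell_1$ distance.
\end{proof}

If $\gamma$ is standard Gaussian and $f_g$ is its translate by $\psi(g)$, then $\int f_g^2/\gamma=e^{|\psi(g)|^2}$.

The next two lemmas concern
\begin{equation}\label{eq:pure}
\mu(g)\propto\exp\Big(\sum_{i\ne j}w_{ij}g_{ij}+\frac q3\tr g^3\Big),\qquad 0<|q|\le B/n,
\end{equation}
with arbitrary real $w_{ij}$. A \emph{box} is a set of networks that is a Cartesian product over the rows.

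\begin{lemma}\label{lem:boxes}
There is a constant $C_0$ with the following property. The networks can be partitioned into at most $\exp(Cn\log^2n)$ boxes $\cC$, each containing a network $P_\cC$, so that the numbers $\beta_\cC=\mu(\|g-P_\cC\|>C_0\sqrt n\mid\cC)$ satisfy $\sum_\cC\mu(\cC)\beta_\cC\le n^{-3}+e^{-n}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $g$ is close to $p(g)$ in operator norm.} Let $F=\sum_eb_e(g_e-p_e)$ with $\sum_eb_e^2\le1$. Then $|\partial_eF|\le c_e:=|b_e|+\sum_{e'}\Gamma_{ee'}|b_{e'}|$. Here $\|\Gamma\|\le B/2$, so $\sum_e|b_e|c_e\le2B$. Apply \eqref{eq:stein} to $e^{tF}$, $t\ge0$, and use
\[
p(1-p)|e^x-e^y|\le\tfrac12|x-y|\,\big(pe^x+(1-p)e^y\big).
\]
This gives $\E[Fe^{tF}]\le Bt\,\E e^{tF}$. Hence $\E e^{tF}\le e^{Bt^2/2}$ and $\mu(F\ge s)\le e^{-s^2/(2B)}$. Taking $b_{ij}=x_iy_j$ in the net bound yields a constant $R$ such that, with probability at least $1-e^{-n}$,
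\begin{equation}\label{eq:good1}
\|g-p(g)\|\le R\sqrt n .
\end{equation}

\emph{Step 2: a few columns capture the large singular values.} Draw $r=\lceil24B^4\log n\rceil$ column indices independently and uniformly, and let $U=U(g)$ be the $n\times r$ matrix of those columns of $g$. For fixed $g$, the matrix $\frac nrUU^\top$ has mean $gg^\top$. It is a sum of $r$ independent matrices of Frobenius norm at most $n^2/r$. So $\|gg^\top-\frac nrUU^\top\|_F$ has mean at most $n^2/\sqrt r\le n^2/(2B^2)$. By the bounded differences inequality, it exceeds $n^2/B^2$ with probability at most $e^{-r/(8B^4)}\le n^{-3}$. By averaging, fix the indices so that this event has $\mu$-probability at most $n^{-3}$. Let $\Pi$ be the orthogonal projection onto the column space of $U$. Since $(I-\Pi)U=0$, outside that event
\begin{equation}\label{eq:good2}
\|(I-\Pi)g\|\le n/B .
\end{equation}
Call $g$ \emph{good} if \eqref{eq:good1} and \eqref{eq:good2} hold.

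\emph{Step 3: the boxes.} Partition the networks into the nonempty sets $\{g:U(g)=U,\ gU=W\}$. For fixed $U$ and $W$ these conditions constrain each row separately, so the sets are boxes. There are at most $(2(n+1))^{nr}$ of them.

Let $g,g'$ be good and in the same box. Put $\Delta=g-g'$, $H=p(g)-p(g')$ and $N=\Delta-H$. Then $\|N\|\le2R\sqrt n$. Also $\Delta U=0$, so $H\Pi=-N\Pi$ and $Hg=H(I-\Pi)g-N\Pi g$. As $\|g\|_F\le n$,
\[
\|Hg\|_F\le\frac nB\|H\|_F+n\|N\|,
\]
and the same holds for $Hg'$. Next, $4(\sigma(x)-\sigma(y))^2\le(\sigma(x)-\sigma(y))(x-y)$ and $g^2-g'^2=g\Delta+\Delta g'$. Summing over links and substituting $\Delta=H+N$,
\begin{align*}
4\|H\|_F^2\le q\tr\big(H(g\Delta+\Delta g')\big)
&\le\frac Bn\|H\|_F\big(\|Hg\|_F+\|Hg'\|_F+2n\|N\|\big)\\
&\le2\|H\|_F^2+4B\|H\|_F\|N\| .
\end{align*}
Thus $\|H\|_F\le2B\|N\|$ and $\|g-g'\|\le(4B+2)R\sqrt n$. Take $C_0=(4B+2)R$, and choose $P_\cC$ good whenever $\cC$ contains a good network.
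\end{proof}

\begin{lemma}\label{lem:inside}
For each of these boxes, $\mu(\cdot\mid\cC)$ is within $7n\beta_\cC+Cn^{-2}$ of a mixture of at most $\exp\big(C(|q|n^{5/2}+n\log n)\big)$ distributions with independent rows.
\end{lemma}

\begin{proof}
Write $P=P_\cC$, $\beta=\beta_\cC$ and $X=g-P$. We may assume $\beta\le1/2$. Expanding $\tr(P+X)^3$ gives
\[
\mu(g\mid\cC)\propto\chi(g)\exp\Big(q\tr PX^2+\frac q3\tr X^3\Big),
\]
where $\chi$ collects the indicator of $\cC$ and the linear terms. It is a product of nonnegative functions of single rows. Put
\[
\rho=(C_0+1)\sqrt n,\qquad A=\{g:\|X\|\le\rho\},\qquad A'=\{g:\|X\|\le C_0\sqrt n\}.
\]

\emph{Step 1: the cubic term as a product of determinants.} Let $t=q/6$, $y=|t|(8\rho)^3$ and $d=\lceil4y+3\log n\rceil$, so that $d\le C(|q|n^{3/2}+\log n)$. Define
\[
T(x)=\sum_{j=0}^d\frac{(-tx^3)^j}{j!}.
\]
For complex $|x|\le8\rho$,
\begin{equation}\label{eq:taylor}
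|e^{tx^3}T(x)-1|\le e^y\sum_{j>d}\frac{y^j}{j!}\le e^{y+ey-d}\le n^{-3}.
\end{equation}
So $T$ has no zero in this disc. As $T(0)=1$, we can write $T(x)=\prod_{l=1}^{3d}(1-\zeta_lx)$ with $|\zeta_l|<1/(8\rho)$. For $g\in A$, apply \eqref{eq:taylor} to the eigenvalues $x_1,\dots,x_n$ of $X$:
\[
\prod_l|\det(I-\zeta_lX)|^{-2}=\prod_j|T(x_j)|^{-2}=\exp\Big(\frac q3\tr X^3+O(n^{-2})\Big).
\]
Define a distribution supported in $A$ by
\[
\tilde\mu(g)\propto\chi(g)\,e^{q\tr PX^2}\prod_l|\det(I-\zeta_lX)|^{-2},\qquad g\in A.
\]
It equals $(1+O(n^{-2}))\,\mu(g\mid\cC\cap A)$. Hence it is within $\beta+Cn^{-2}$ of $\mu(\cdot\mid\cC)$, and $\tilde\mu(A\setminus A')\le3\beta$.

\emph{Step 2: the signal.} Given $g\in A$, draw $z=(\tau_1,\dots,\tau_{3d},Y)$ with independent components. The vector $\tau_l\in\mathbb C^n$ is $(I-\zeta_lX)^{-1}$ times a standard complex Gaussian vector. Up to a constant that does not depend on $g$, its density is
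\[
|\det(I-\zeta_lX)|^2\exp\big(-|(I-\zeta_lX)\tau_l|^2\big).
\]
The real matrix $Y$ has independent Gaussian entries of variance one and mean
\[
\Psi=\alpha X^\top+\alpha'XP,\qquad\alpha=|q|^{1/2}n^{1/4},\quad\alpha'=q/\alpha .
\]
Note that $\frac12\|\Psi\|_F^2=\frac{\alpha^2}2\|X\|_F^2+\frac{\alpha'^2}2\|XP\|_F^2+q\tr PX^2$. In the posterior $\tilde\mu_z$, both the determinants and the term $q\tr PX^2$ cancel. What remains, for $g\in A$, is proportional to
\[
\chi(g)\exp\Big(\langle Y,\Psi\rangle-\frac{\alpha^2}2\|X\|_F^2-\frac{\alpha'^2}2\|XP\|_F^2-\sum_{i,l}\Big|\tau_{li}-\zeta_l\sum_jX_{ij}\tau_{lj}\Big|^2\Big).
\]
Every term in the exponent is a sum of functions of single rows. Normalized over \emph{all} networks, this expression is therefore a distribution $\nu_z$ with independent rows, and $\tilde\mu_z=\nu_z(\cdot\mid A)$.

\emph{Step 3: removing the restriction to $A$.} Let $g\sim\nu_z$, and let $g^{(i)}$ be $g$ with row $i$ redrawn. Changing one row changes $\|X\|$ by at most $\sqrt n$. So $g\in A$ and $g^{(i)}\notin A$ force $g\in A\setminus A'$. The Efron--Stein inequality for the indicator of $A$ gives
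\[
\nu_z(A)\,\nu_z(A^c)\le\sum_i\Pr(g\in A,\ g^{(i)}\notin A)\le n\,\nu_z(A\setminus A').
\]
Thus $\TV(\tilde\mu_z,\nu_z)=\nu_z(A^c)\le n\,\tilde\mu_z(A\setminus A')$. The average of this over the signal is at most $3n\beta$.

\emph{Step 4: the size of the signal.} Let $\gamma$ be the standard Gaussian density of $z$, complex in the $\tau_l$ and real in $Y$. The integral $\int f_g^2/\gamma$ factors over the components. On $A$, the logarithm of the factor for $Y$ is
\[
\|\Psi\|_F^2\le2\alpha^2n^2+2\alpha'^2\rho^2n^2\le C|q|n^{5/2}.
\]
For $\tau_l$, let $s_1,\dots,s_n$ be the eigenvalues of $G=(I-\zeta_lX)^*(I-\zeta_lX)$. Since $|\zeta_l|\,\|X\|\le1/8$, we have $s_j\ge3/4$ and $\|G-I\|_F\le3|\zeta_l|n$. Gaussian integration gives the factor
\[
\prod_j\frac{s_j^2}{2s_j-1}=\prod_j\Big(1+\frac{(s_j-1)^2}{2s_j-1}\Big)\le e^{2\|G-I\|_F^2}\le e^n .
\]
Apply lemma \ref{lem:finite} to $\tilde\mu$, with $\Lambda=\exp(C|q|n^{5/2}+3dn)$, $\epsilon=3n\beta$ and $K=\lceil n^4\Lambda\rceil$. Adding the error from step 1 proves the lemma.
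\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Condition on the action profile $a$, which has $2^n$ values. For each pair $i<j$, observe
\[
\psi_{ij}(g)=|m_{ij}|^{1/2}\big(g_{ij}+\sgn(m_{ij})g_{ji}\big)
\]
with independent standard Gaussian noise. Since $\frac12\psi_{ij}^2=m_{ij}g_{ij}g_{ji}+\frac12|m_{ij}|(g_{ij}+g_{ji})$, the reciprocity terms cancel in every posterior, and only the $w_{ij}$ change. Also $|\psi|^2\le2\lambda n^2$. By lemma \ref{lem:finite} with $\nu_z=\mu_z$, the law $\pi(\cdot\mid a)$ is within $n^{-2}$ of a mixture of $\lceil n^4e^{2\lambda n^2}\rceil$ such posteriors.

If $q=0$, these have independent links. Otherwise they have the form \eqref{eq:pure}. Split each into boxes by lemma \ref{lem:boxes} and apply lemma \ref{lem:inside} in every box. A fixed $a$ together with independent rows is a profile. By convexity of total variation, the total error is at most
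\[
n^{-2}+7n(n^{-3}+e^{-n})+Cn^{-2}\le1/n .
\]
Multiplying the numbers of components at each stage gives the stated size.
\end{proof}

\subsection{The lower bounds}

Until the proof of proposition \ref{prop}, assumption \ref{asm} holds, $n$ is large, and constants depend only on $B$ and $\varepsilon$. For an action profile $a$, let $\mu=\pi(\cdot\mid a)$. Moments without a subscript refer to $\mu$. Now put
\[
P=\E g,\qquad X=g-P,\qquad\delta=p(g)-P .
\]
For $i\ne j$ the $\eta_{ij}$ are bounded. So $p_{ij}$ and $P_{ij}$ lie in $[c,1-c]$, and $c\le|X_{ij}|\le1$.

I use two published inequalities. Suppose a positive distribution on $\{0,1\}^N$ has conditional probabilities with $|\partial_{e'}p_e|\le\Gamma_{ee'}$, where $\Gamma$ is symmetric with row sums at most $1-c_1<1$. Then, with $C$ depending only on $c_1$, every function $F$ satisfies
\begin{align}
\mu(|F-\E F|\ge s)&\le2\exp\Big(-\frac{s^2}{C\sum_e\|\partial_eF\|_\infty^2}\Big)&&\text{(K\"ulske, 2003)},\label{eq:conc}\\
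\Var F&\le C\sum_e\E(\partial_eF)^2&&\text{(Wu, 2006)}.\label{eq:poin}
\end{align}
Assumption \ref{asm} supplies the hypothesis with $c_1=1/(8B)$. Applying \eqref{eq:conc} to $x^\top Xy$ (with the net bound), to $\eta_{ij}$ and to $p_{ij}$ gives
\begin{equation}\label{eq:basic}
\mu(\|X\|>C\sqrt n)\le e^{-n},\qquad\E\|X\|^4\le Cn^2,\qquad\|\eta_{ij}-\E\eta_{ij}\|_{L^4}+\|\delta_{ij}\|_{L^4}\le C\lambda .
\end{equation}
By Taylor's formula, with $s_{ij}=\sigma'(\E\eta_{ij})\in[c,1/4]$,
\begin{equation}\label{eq:lin}
\big\|\delta_{ij}-s_{ij}(\eta_{ij}-\E\eta_{ij})\big\|_{L^2}\le C\lambda^2 .
\end{equation}

\begin{lemma}\label{lem:component}
Suppose a device of size $K$ is within $\varepsilon$ of $\pi$, and let $\kappa=(1-\varepsilon)/2$. Then some action profile $a$ has the following property. For every set $\cT$ with $\mu(\cT)\ge1-\kappa/4$, there is a distribution $\nu$ with independent rows such that:
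\begin{enumerate}
\item[(i)] $M=\E_\nu X$ and $D=\|M\|_F^2$ satisfy $D\le C(n+\log K)$;
\item[(ii)] for every $F$, some $g\in\cT$ has $|F(g)-\E_\nu F|\le C\sqrt{\Var_\nu F}$.
\end{enumerate}
If actions and links are all independent in each profile of the device, then $\nu$ has independent links.
\end{lemma}

\begin{proof}
Let $\hat\pi$ be the device. Then
\[
2\kappa\le\sum_S\min(\hat\pi(S),\pi(S))\le\sum_{a:\hat\pi(a)>0}(\hat\pi(a)+\pi(a))\sum_g\min(\hat\pi(g\mid a),\pi(g\mid a)).
\]
So for some $a$, the law $\bar\nu=\hat\pi(\cdot\mid a)$ has $\sum_g\min(\bar\nu,\mu)\ge\kappa$. Conditioning a profile on $a$ preserves independence, so $\bar\nu$ is a mixture of at most $K$ laws with independent rows (or links).

Let $\cT'=\{g\in\cT:\bar\nu(g)\le4\mu(g)/\kappa\}$. Its complement has $\mu$-probability at most $\kappa/2$, so $\bar\nu(\cT')\ge\kappa/2$. The components of weight below $\kappa/(4K)$ have total weight at most $\kappa/4$. Hence some component $\nu$ of weight at least $\kappa/(4K)$ has $\nu(\cT')\ge\kappa/4$. On $\cT'$ it satisfies $\nu\le16K\kappa^{-2}\mu$. Chebyshev's inequality gives (ii).

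Under $\nu$, the rows of $X-M$ are independent, centered and of length at most $\sqrt n$. So for any matrix $G$,
\begin{equation}\label{eq:rowvar}
\Var_\nu\langle G,X\rangle\le n\|G\|_F^2 .
\end{equation}
Thus $F=\langle M,X\rangle$ has $\nu$-mean $D$ and $\nu$-variance at most $nD$. If $D\ge32n/\kappa$, then Chebyshev's inequality and \eqref{eq:conc} give
\[
\kappa/8\le\nu(\cT'\cap\{F\ge D/2\})\le16K\kappa^{-2}\mu(F\ge D/2)\le CKe^{-cD}.
\]
This proves (i).
\end{proof}

\begin{lemma}\label{lem:trace}
If $\lambda n$ exceeds a large enough constant, then for $r=2$ or for $r=3$,
\[
\mu\big(|\tr X^r|\ge c\lambda n^{1+r/2}\big)\ge1-C(\lambda n)^{-2}.
\]
\end{lemma}

\begin{proof}
Put $A_{ij}=(X^2)_{ji}$ for $i\ne j$. It does not involve $g_{ij}$. We have $\partial_{ij}\tr X^2=2X_{ji}$, $\partial_{ij}\tr X^3=3A_{ij}$ and $\|X^2\|_F\le n\|X\|$. So \eqref{eq:poin} and \eqref{eq:basic} give $\Var\tr X^r\le Cn^r$ for both values of $r$. By Chebyshev's inequality it suffices to prove $|\E\tr X^r|\ge c\lambda n^{1+r/2}$ for one of them. Let $c_0$ be a small constant.

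\emph{Case 1: $|\phi|+|q|\sqrt n\le c_0\lambda$.} We have $\E X_{ij}X_{ji}=\Cov(p_{ij},g_{ji})$. By \eqref{eq:poin}, replacing $(g^2)_{ji}$ by its mean changes $p_{ij}$ by $O(|q|\sqrt n)$ in $L^2$. After the replacement, the covariance is $(\sigma(x+m_{ij})-\sigma(x))\Var g_{ji}$ for a bounded $x$. This is $m_{ij}$ times a number in $[c,1]$. Therefore
\[
|\E\tr X^2|\ge n(n-1)\big(c|m|-|\phi|-C|q|\sqrt n\big),
\]
which is at least a constant times $\lambda n^2$ if $c_0$ is small.

\emph{Case 2: $|\phi|+|q|\sqrt n>c_0\lambda$.} Since $|\phi|\le B/n$ and $\lambda n$ is large, $\lambda\le C|q|\sqrt n\le Cn^{-1/2}$. Up to an additive constant, $\eta_{ij}=qA_{ij}+L_{ij}$, where
\[
L_{ij}=m_{ij}X_{ji}+q(XP)_{ji}+q(PX)_{ji}
\]
has mean zero. By \eqref{eq:poin}, $\Var A_{ij}\le Cn$. Since $\E[X_{ij}A_{ij}]=\Cov(\delta_{ij},A_{ij})$, \eqref{eq:lin} gives
\begin{equation}\label{eq:main}
\E\tr X^3=\sum_{i\ne j}s_{ij}\big(q\Var A_{ij}+\E[L_{ij}A_{ij}]\big)+O(\lambda^2n^{5/2}).
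\end{equation}

Given all rows except row $j$, the links $g_{jk}$ are independent with probabilities $p_{jk}$. Hence
\[
\Var A_{ij}\ge\E\sum_{k\ne i,j}p_{jk}(1-p_{jk})X_{ki}^2\ge cn .
\]
The terms $s_{ij}q\Var A_{ij}$ in \eqref{eq:main} all have the sign of $q$. Their sum has absolute value at least $c|q|n^3\ge c'\lambda n^{5/2}$.

It remains to bound the terms with $L_{ij}$. For a deterministic vector $b$, the same conditioning gives
\[
\E\Big[A_{ij}\sum_kb_kX_{jk}\Big]=\sum_kb_k\,\E[p_{jk}(1-p_{jk})X_{ki}]+\E\Big[(\delta X)_{ji}\sum_kb_k\delta_{jk}\Big].
\]
Now $\E X_{ki}=0$, and $p_{jk}(1-p_{jk})$ is within $|\delta_{jk}|$ of a constant. By \eqref{eq:basic}, the right side has absolute value at most
\[
C\lambda\Big(\sum_k|b_k|\Big)\big(1+\|(\delta X)_{ji}\|_{L^2}\big).
\]
This covers the first two terms of $L_{ij}$, for which $\sum_k|b_k|\le|m_{ij}|+n|q|\le C$. The third term is linear in column $i$, whose links are likewise independent given all other columns. It obeys the same bound with $X\delta$ in place of $\delta X$. Finally, by Cauchy--Schwarz and \eqref{eq:basic},
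\[
\sum_{i,j}\|(\delta X)_{ji}\|_{L^2}\le n\big(\E[\|\delta\|_F^2\|X\|^2]\big)^{1/2}\le C\lambda n^{5/2}\le Cn^2,
\]
and similarly for $X\delta$. So $\sum_{i\ne j}|\E[L_{ij}A_{ij}]|\le C\lambda n^2$. The remainder in \eqref{eq:main} is also $O(\lambda n^2)$. Both are negligible against $\lambda n^{5/2}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
We may assume that $\lambda n$ exceeds any given constant, since otherwise the bound is trivial for large $C$. As $\lambda$ is bounded, $n$ is then large. Take a device of size $K=K_\varepsilon$ within $\varepsilon$ of $\pi$, take $a$ from lemma \ref{lem:component}, and take $r$ from lemma \ref{lem:trace}. The set
\[
\cT=\{g:\|X\|\le C\sqrt n,\ |\tr X^r|\ge c\lambda n^{1+r/2}\}
\]
has $\mu(\cT)\ge1-\kappa/4$. Let $\nu$, $M$ and $D$ be as in lemma \ref{lem:component}. Choose unit vectors with $x^\top My=\|M\|$. Part (ii) of that lemma, applied to $x^\top Xy$ together with \eqref{eq:rowvar}, gives $\|M\|\le C\sqrt n$.

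Put $Z=X-M$, whose entries lie in $[-1,1]$. Then
\begin{align*}
\tr X^2&=\tr M^2+2\tr MZ+\sum_{i\ne j}Z_{ij}Z_{ji},\\
\tr X^3&=\tr M^3+3\tr M^2Z+3\sum_{i\ne j}Z_{ij}(ZM)_{ji}+\sum_{i,j,k\text{ distinct}}Z_{ij}Z_{jk}Z_{ki}.
\end{align*}
Each summand is a product of centered functions of distinct rows. So under $\nu$ it has mean zero, and summands with different sets of rows are orthogonal. The three sums therefore have variances $O(n^2)$, $O(\E_\nu\|ZM\|_F^2)=O(n^2D)$ and $O(n^3)$. By \eqref{eq:rowvar}, the two linear terms have variances $O(nD)$ and $O(n\|M\|^2D)=O(n^2D)$. Also $|\tr M^2|\le D$ and $|\tr M^3|\le\|M\|D$. For both values of $r$ it follows that
\[
|\E_\nu\tr X^r|+\sqrt{\Var_\nu\tr X^r}\le Cn^{r/2-1}(n+D).
\]
Lemma \ref{lem:component}(ii) and the definition of $\cT$ now give $n+D\ge c\lambda n^2$. Lemma \ref{lem:component}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop}]
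(i) This is a tensor-power version of Badev's rank argument. Take disjoint groups $V,J,V'$ of $r=\lfloor n/3\rfloor$ players and a bijection $i\mapsto i'$ from $V$ to $V'$. Set $g_{i'i}=1$ for $i\in V$. Let $g_{ij}$ and $g_{ji'}$ vary for $i\in V$ and $j\in J$, and set all other coordinates to zero. No link is reciprocated, and the only possible cyclic triangles are $i\to j\to i'\to i$.

Arrange the probabilities of these states in a matrix, with rows indexed by the choices of $V$ and columns by the choices of $J$. Up to positive row and column factors, it is the $r^2$-fold Kronecker power of $\left(\begin{smallmatrix}1&1\\1&e^q\end{smallmatrix}\right)$. Its rank is $2^{r^2}$, while each profile contributes a matrix of rank at most one.

(ii) Only the lower bound needs proof. Assumption \ref{asm} holds for some $B$, and constants may now depend on $w$, $\theta$ and $\varepsilon$. By symmetry, $P_{ij}=\bar p$ and $s_{ij}=s$ for all $i\ne j$. Put
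\[
o=X\one,\quad\iota=X^\top\one,\quad\varsigma=\sgn\theta,\quad y=o-\varsigma\iota,\quad Q=|y|^2,\quad Q_0=2n^2\bar p(1-\bar p).
\]
We have $Q=\sum_{i\ne j}X_{ij}(y_i-\varsigma y_j)$ and $\partial_{ij}(y_i-\varsigma y_j)=2$. Also $\E[p_{ij}(1-p_{ij})]=\bar p(1-\bar p)+O(1/n)$ by \eqref{eq:basic}. So \eqref{eq:stein} gives
\begin{equation}\label{eq:Q}
\E Q=Q_0+\E\big[y^\top(\delta\one-\varsigma\delta^\top\one)\big]+O(n).
\end{equation}
Up to an additive constant, $\eta_{ij}=q(X^2)_{ji}+q\bar p\,(o_j+\iota_i-2X_{ji})$. Sum \eqref{eq:lin} along rows and along columns. With $b=s\theta\bar p$, this yields
\[
\delta\one=b\,\iota+\xi,\qquad\delta^\top\one=b\,o+\xi',\qquad\E|\xi|^2+\E|\xi'|^2\le Cn .
\]
Indeed, the vectors $qX^2\one$ and $q(X^2)^\top\one$ have length at most $Cn^{-1/2}\|X\|^2$. Every other omitted term is $O(1)$ in $L^2$ in each coordinate; for $q\one^\top X\one$ this follows from \eqref{eq:poin}. Centering these terms does not increase their second moments.

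Now $b\iota-\varsigma bo=-|b|y$, and $\E Q\le Cn^2$ by \eqref{eq:basic}. So \eqref{eq:Q} becomes
\[
\E Q=\frac{Q_0}{1+|b|}+O(n^{3/2}).
\]
Since $|\partial_{ij}Q|\le2|y_i|+2|y_j|+2$, inequality \eqref{eq:poin} gives $\Var Q\le Cn(\E Q+n)$. The same bound holds under any law with independent links. Thus, for a large $C$, the set $\cT=\{Q\le Q_0/(1+|b|)+Cn^{3/2}\}$ has $\mu(\cT)\ge1-\kappa/4$.

Apply lemma \ref{lem:component} to a device that attains $K^{\mathrm{link}}_\varepsilon$. Its part (ii) and the variance bound under $\nu$ give $\E_\nu Q\le Q_0/(1+|b|)+O(n^{3/2})$. On the other hand, the links are independent under $\nu$, so
\[
\E_\nu Q\ge\sum_i\Var_\nu y_i=2\sum_{i\ne j}\Var_\nu g_{ij}\ge Q_0-2\sum_{i\ne j}|M_{ij}|-O(n)\ge Q_0-2n\sqrt D-O(n).
\]
As $|b|\ge c$ and $Q_0\ge cn^2$, we get $D\ge cn^2$. Lemma \ref{lem:component}(i) then gives $\log K^{\mathrm{link}}_\varepsilon\ge cn^2$ for large $n$.
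\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. \emph{Annals of Probability} 47.

Badev, A. (2017). Discrete games in endogenous networks: Equilibria and policy. arXiv:1705.03137.

Badev, A. (2021). Nash equilibria on (un)stable networks. \emph{Econometrica} 89, 1179--1206.

Bori\c{c}i, A. and P. de Forcrand (1995). Systematic errors of L\"uscher's fermion method and its extensions. \emph{Nuclear Physics B} 454.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138.

Chatterjee, S. and P. Diaconis (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis} 28.

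Eldan, R. and R. Gross (2018). Exponential random graphs behave like mixtures of stochastic block models. \emph{Annals of Applied Probability} 28.

Eldan, R., F. Koehler and O. Zeitouni (2022). A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. \emph{Probability Theory and Related Fields} 182.

Frieze, A., R. Kannan and S. Vempala (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM} 51.

Graham, B. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.

Hubbard, J. (1959). Calculation of partition functions. \emph{Physical Review Letters} 3.

K\"ulske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Communications in Mathematical Physics} 239.

L\"uscher, M. (1994). A new approach to the problem of dynamical quarks in numerical simulations of lattice QCD. \emph{Nuclear Physics B} 418.

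McKelvey, R. and T. Palfrey (1995). Quantal response equilibria for normal form games. \emph{Games and Economic Behavior} 10.

Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.

Reinert, G. and N. Ross (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Annals of Applied Probability} 29.

Winstein, V. (2026). Wasserstein distances between ERGMs and Erd\H{o}s--R\'enyi models. arXiv:2601.14170.

Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Annals of Probability} 34.

Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21.

\endgroup
\end{document}
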